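# An Exact Step-Size Threshold, for Every Extrapolation Parameter, of the Customized Proximal Point Algorithm Without Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized customized proximal point algorithm of Jiang, Peng and Deng for minimizing a closed convex function over a closed convex subset of $\mathbb R^n$ subject to $Ax=b$. For every extrapolation parameter $\alpha>0$, an explicit family of finite linear systems determines a threshold $\kappa^*(\alpha)>0$ for the normalized step size. Above the threshold, the method has a periodic orbit on some polytope. Below it, the method converges on every problem with a saddle point.

The same threshold governs problems without a multiplier or a feasible point, provided that the optimal points of least constraint violation form a nonempty bounded set. The last iterates then approach this set, their objective values converge, and the squared residual is $\mathcal O(1/k)$. On a compact domain the residual bound is uniform in $b$. The results extend to separable problems. The critical step size itself is not treated.

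**Keywords** Convex optimization · Customized proximal point algorithm · Step-size threshold · Infeasible problem · Non-ergodic convergence rate

**Mathematics Subject Classification** 90C25 · 65K10 · 93D10

## 1 Introduction

### 1.1 Customized Proximal Point Algorithms

The proximal point algorithm of Martinet [1] and Rockafellar [2] underlies many splitting methods. He, Yuan and Zhang [3] customized its metric to the problem

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\}.\tag{1.1}$$

Throughout, $\mathcal X\subset\mathbb R^n$ is nonempty, closed and convex, $\theta:\mathcal X\to\mathbb R$ is convex and lower semicontinuous, $0\ne A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$.

Jiang, Peng and Deng [4] replaced the relaxation step of [3] by a parameter $\alpha$. Their generalized customized proximal point algorithm (gCPPA) is

$$\begin{cases}\lambda^{k+1}=\lambda^k-\frac{\alpha}{t}(Ax^k-b),\\[2pt] x^{k+1}=\arg\min\limits_{x\in\mathcal X}\Big\{\theta(x)+\frac r2\big\|x-x^k-\frac1rA^{\mathrm T}[(1+\alpha)\lambda^{k+1}-\alpha\lambda^k]\big\|^2\Big\},\end{cases}\tag{1.2}$$

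with $r,t>0$. Writing $\rho$ for the spectral radius, its normalized step size is

$$\kappa=\frac{\alpha\,\rho(A^{\mathrm T}A)}{rt}.$$

Theorems 2.5 and 2.6 of [4] state global convergence and an $\mathcal O(1/k)$ rate for the squared residual when $\mathcal X$ is bounded, $1/2<\alpha<1$ and $\kappa\le1/\alpha$. The range of smaller $\alpha$ is left open there.

Scheme (1.2) is the Chambolle–Pock method [5] with extrapolation parameter $\alpha$. It is also a linearized augmented Lagrangian method with dual step factor $1/\alpha$. For problems with a saddle point, the largest published region of convergence that we know is

$$\kappa<\frac4{1+2\alpha}\quad\Big(\alpha>\frac12\Big),\qquad \kappa<\frac{4\alpha(2-\alpha)}{1-2\alpha+9\alpha^2-4\alpha^3}\quad\Big(0<\alpha\le\frac12\Big).\tag{1.3}$$

The first bound is sharp and is due to Banert, Upadhyaya and Giselsson [6]; see also He, Ma and Yuan [7]. The second is due to Upadhyaya [8]. Both [6] and [8] treat more general saddle problems in Hilbert spaces.

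### 1.2 Problems Without Multipliers or Feasible Points

All these analyses use a saddle point. In [4] its existence is inferred from solvability of (1.1), but this inference needs a constraint qualification.

Less is known without one. For $\alpha=1$ and $\kappa<1$, Malitsky [9] allowed the system $Ax=b$ to be inconsistent. His result on the last iterates needs a multiplier. Without a multiplier, he proved optimality of the cluster points of the *averages*, for a bounded solution set and an objective bounded below.

For Douglas–Rachford splitting without a dual solution, Ryu, Liu and Yin [10] determined the Cesàro limit and the lower limit of the objective values under strong duality. For the augmented Lagrangian method, which does not linearize the penalty, convergence to the closest feasible problem is studied in [11, 12].

### 1.3 Contributions

For every $\alpha>0$ we define a number $\kappa^*(\alpha)$ by finite linear systems (Definition 2.2) and prove the following.

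1. **The threshold is exact.** If $\kappa<\kappa^*(\alpha)$, the gCPPA converges on every problem with a saddle point. If $\kappa>\kappa^*(\alpha)$, it cycles on a problem with $\theta=0$ and a polytope $\mathcal X$ (Theorems 2.8 and 2.10). Thus, away from the critical value, periodic orbits are the only obstruction to universal convergence.

2. **Degenerate problems have the same threshold.** If $\kappa<\kappa^*(\alpha)$, the last iterates approach the set of optimal points of least constraint violation whenever this set is nonempty and bounded, and the objective values converge (Theorem 2.8). For compact $\mathcal X$, neither feasibility nor a multiplier has to be assumed.

3. **The non-ergodic rate holds in the whole region.** Under the assumptions of item 2, the squared residual is $\mathcal O(1/k)$. For compact $\mathcal X$ the bound involves neither $b$ nor a multiplier (Theorem 2.9).

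For $\alpha\le1/2$ our region is strictly larger than (1.3); see Example 3.1.

We combine subgradient inequalities with the weights of O'Shea, Zames and Falb [13, 14], which were applied to optimization methods in [15]. The duality between such weights and periodic signals is known from [16–18]; in particular, Kharitenko and Scherer [18] proved an exactness theorem for Lur'e systems. Cycles on roots of unity were also used for the heavy-ball method in [19].

Those results do not directly give what we need. Our transfer function has a pole or a zero at $z=1$, and there may be no fixed point to compare with. The main new step is Lemma 2.3. It turns the absence of cycles into finitely many strictly dissipative weights that compare iterates *only with one another*.

Section 2 contains the analysis, Section 3 gives two examples, and Section 4 concludes.

## 2 Convergence of the Two Customized Proximal Point Algorithms

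### 2.1 The Generalized Customized Proximal Point Algorithm

**Definition 2.1** Let $\mathcal X^*$ be the set of minimizers of $\theta$ over $\arg\min_{x\in\mathcal X}\|Ax-b\|$. We assume that $\mathcal X^*\neq\emptyset$, which is automatic for compact $\mathcal X$. Both $\theta$ and $Ax$ are constant on $\mathcal X^*$, and we denote their values by $\theta^*$ and $\bar b$.

If (1.1) is feasible, then $\bar b=b$ and $\mathcal X^*$ is its solution set.

Let $f=\theta/r$ on $\mathcal X$ and $f=+\infty$ elsewhere. Put $f^*=\theta^*/r$ and

$$B=\sqrt{\tfrac{\alpha}{rt}}\,A,\qquad \hat b=\sqrt{\tfrac{\alpha}{rt}}\,b,\qquad y^k=-\sqrt{\tfrac{t}{\alpha r}}\,\lambda^k.$$

Then $\|B\|^2=\kappa$. With $\nabla$ denoting the backward difference of a sequence, (1.2) becomes

$$y^{k+1}=y^k+Bx^k-\hat b,\qquad g^k:=-\nabla x^k-B^{\mathrm T}\bar y^k\in\partial f(x^k),\qquad \bar y^k:=y^k+\alpha\nabla y^k.\tag{2.1}$$

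Fix $x^*\in\mathcal X^*$, and set $v=Bx^*-\hat b$ and

$$a^k=x^k-x^*,\quad d^k=\nabla x^k,\quad e^k=Ba^k,\quad p_k=\langle v,e^k\rangle,\quad u^k=y^k-kv.$$

Since $x^*$ minimizes $\|Bx-\hat b\|$ over $\mathcal X$, we have $p_k\ge0$ for $k\ge1$. The squared residual is

$$R_k:=\|d^k\|^2+\|e^k\|^2+2p_k=\|x^k-x^{k-1}\|^2+\tfrac{\alpha}{rt}\big(\|Ax^k-b\|^2-\|\bar b-b\|^2\big).$$

For a feasible problem it equals $\|x^k-x^{k-1}\|^2+\frac t{\alpha r}\|\lambda^{k+1}-\lambda^k\|^2$.

For $\mu\in\mathbb R^m$, let

$$\psi_\mu(x)=f(x)-f^*+\langle\mu,B(x-x^*)\rangle,\qquad \varepsilon(\mu)=-\inf\psi_\mu\in[0,+\infty].$$

We call $\mu$ a *multiplier* if $\varepsilon(\mu)=0$. For feasible problems this is the usual notion, up to scaling.

To define the threshold, let $z=e^{\mathrm i\omega}\neq1$ and put

$$S=|1-z|^2=2-z-z^{-1},\qquad H_K(z)=1-z^{-1}+K\Big(\frac1{z-1}+\frac\alpha z\Big).$$

**Definition 2.2** For $N\ge2$, let $Z_N=\{z\mid z^N=1,\ z\ne1\}$. Consider the linear system in the unknowns $\pi_{z,K}\ge0$,

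$$\sum_{z\in Z_N}\sum_{K\in\{0,\kappa\}}\pi_{z,K}\operatorname{Re}\big[(1-z^{-j})H_K(z)\big]<0,\qquad j=1,\dots,N-1.\tag{2.2}$$

The threshold $\kappa^*(\alpha)$ is the infimum of all $\kappa>0$ for which (2.2) is solvable for some $N$.

Since $H_K$ is affine in $K$, solvability persists when $\kappa$ increases. Example 3.1 shows that $0<\kappa^*(\alpha)\le3$.

Below, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\kappa$ and may change from line to line. Constants $C'$ may also depend on the problem and the starting point. We fix $\sigma\in(0,1/2)$ with $\alpha+\sigma>1/2$.

**Lemma 2.3** *Let $0<\kappa<\kappa^*(\alpha)$. There exist a real Laurent polynomial $\Gamma$ and finitely many weights $h_j\ge0$, $j\ne0$, such that, for $|z|=1$, $z\ne1$ and $0\le K\le\kappa$,*

$$S\,\Gamma(z)=\sum_jh_j(1-z^{-j}),\qquad \operatorname{Re}[\Gamma(z)H_K(z)]\ge c\,(S+K).\tag{2.3}$$

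*Proof* Let $\mathcal M$ be the cone of functions $M=h_0+\sum_{j\ne0}h_j(1-z^{-j})$ with summable $h_j\ge0$. For a function $M$ on the circle and $z\ne1$, define

$$q[M]=\operatorname{Re}M-\cot\tfrac\omega2\operatorname{Im}M,\qquad F_K[M]=2\alpha\operatorname{Re}M-\Big(1+\alpha S-\frac SK\Big)q[M].$$

Both maps commute with multiplication by real-valued functions. Using $1/(z-1)=-(1-z^{-1})/S$, we obtain

$$\operatorname{Re}(MH_0)=\tfrac S2q[M],\qquad \operatorname{Re}(MH_K)=\tfrac K2F_K[M].\tag{2.4}$$

For $j\ge0$, the Dirichlet kernel $D_j=\sum_{|i|\le j}z^i$ satisfies

$$q[z^{-j}]=D_j,\qquad q[z^{j+1}]=-D_j.\tag{2.5}$$

*Step 1: a limit of periodic weights.* Fix $\kappa'\in(\kappa,\kappa^*(\alpha))$. System (2.2) is unsolvable at $\kappa'$ for every $N$. By the theorem of the alternative, there is a probability vector $(h^N_j)_{j=1}^{N-1}$ such that $M^N=1-\sum_jh_j^Nz^{-j}$ satisfies $\operatorname{Re}(M^NH_K)\ge0$ on $Z_N$ for $K\in\{0,\kappa'\}$.

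Extend $h^N$ periodically, with $h_0^N=0$. Along a subsequence, $h_j^N\to h_j$ for every integer $j$, and $\sum_jh_j\le1$. Put $M=1-\sum_{j\neq0} h_jz^{-j}\in\mathcal M$. Testing on monomials shows that, for every Laurent polynomial $P$,

$$\frac1N\sum_{z^N=1}P(z)M^N(z)\longrightarrow\frac1{2\pi}\int_0^{2\pi}PM\,d\omega .$$

The function $SH_K$ is a Laurent polynomial vanishing at $1$. Take $P$ to be $SH_K$ times any nonnegative trigonometric polynomial, and take real parts. By continuity and (2.4),

$$q[M]\ge0,\qquad F_{\kappa'}[M]\ge0\qquad(z\ne1).$$

*Step 2: strict inequalities.* Near $z=1$, these inequalities give $0\le q[M]\le4\alpha\operatorname{Re}M$. Hence $q[M]$ is bounded, and $|\operatorname{Im}M|\le C|\omega|\operatorname{Re}M$ for small $\omega$.

Let $Z$ be the zero set of $\operatorname{Re}M$. In the identity

$$F_\kappa[M]=F_{\kappa'}[M]+(1/\kappa-1/\kappa')\,S\,q[M],$$

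both terms are nonnegative, and they can vanish together only on $Z$. Thus $F_\kappa[M]>0$ outside $Z\cup\{1\}$.

If $z_0\in Z$, then $\sum_{j\ne0} h_j=1$, and $z_0^j=1$ whenever $h_j>0$. Therefore $Z$ is finite and $M(z_0z)=M(z)$. It follows that $M/\operatorname{Re}M\to1$ at $z_0$. For $z_0\ne1$, dividing $F_{\kappa'}[M]\ge0$ by $\operatorname{Re}M$ gives $F_{\kappa'}[1](z_0)\ge0$, and so $F_\kappa[1](z_0)>0$.

Now let $M_1=1+\sigma(1-z^{-1})+LS\in\mathcal M$, with $L>0$. Then

$$q[M_1]=1-2\sigma+(\sigma+L)S>0.$$

The trigonometric polynomial $F_\kappa[M_1]$ equals $2(\alpha+\sigma)-1>0$ at $z=1$. For large $L$ it is also positive on $Z$, and hence on a neighborhood of $Z\cup\{1\}$. Outside that neighborhood, $F_\kappa[M]$ has a positive minimum.

Adding a small multiple of $M_1$ to $M$ therefore gives $M_2\in\mathcal M$ with

$$M_2(1)>0,\qquad c\le q[M_2]\le C,\qquad F_\kappa[M_2]\ge c.\tag{2.6}$$

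*Step 3: finite support.* Write $M_2=\sum_jm_jz^{-j}$, $q=q[M_2]$ and $\nu_j=m_j-m_{-j-1}$. By (2.5), $q=\sum_{j\ge0}\nu_jD_j$. Multiplying by $1-z$ shows that the Fourier coefficients of the bounded even function $q$ satisfy $\hat q_j-\hat q_{j+1}=\nu_j$. Its Fejér mean is therefore

$$q_N=\sum_{j=0}^{N-1}(\nu_j+\tau_j)D_j,\qquad \tau_j=\frac{\hat q_{j+1}-j\nu_j}{N}.$$

Since $\hat q_j\to0$ and $\sum|\nu_j|<\infty$, we have $\sum_{j<N}|\tau_j|\to0$. With $\tau_j^\pm=\max\{\pm\tau_j,0\}$, set

$$M_3=\sum_{j=-N}^{N-1}m_jz^{-j}-\sum_{j=0}^{N-1}\big(\tau_j^+z^{j+1}+\tau_j^-z^{-j}\big).$$

Its nonconstant coefficients are nonpositive, $q[M_3]=q_N$, and $M_3\to M_2$ uniformly as $N\to\infty$.

Let $w=1+\alpha S-S/\kappa$. The Fejér mean of $wq$ differs from $wq_N$ by a quantity tending uniformly to zero, because $w$ is continuous and $q$ is bounded. Hence $F_\kappa[M_3]$ differs uniformly little from the Fejér mean of $F_\kappa[M_2]$. Fejér means preserve lower and upper bounds. For large $N$, the Laurent polynomial $M_3$ thus belongs to $\mathcal M$ and satisfies (2.6).

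*Step 4: a double zero at $z=1$.* Define $U_j$ by

$$1-z^{-j}-j(1-z^{-1})=SU_j.$$

This real Laurent polynomial has exponents and coefficients of modulus at most $|j|$. By (2.5),

$$|q[U_j]|+|F_\kappa[U_j]|\le C|j|^3.\tag{2.7}$$

Write $M_3=h_0+\sum_{j\ne0}h_j(1-z^{-j})$, where $h_0>0$. Then $M_3=T+SU$, with

$$T=h_0+\bar h(1-z^{-1}),\qquad \bar h=\sum jh_j,\qquad U=\sum_{j\ne0} h_jU_j.$$

For $0<\varrho<1$, put $\eta=(1-\varrho)^2/\varrho$ and

$$W=\frac{\eta}{\eta+S}=\frac{1-\varrho}{1+\varrho}\sum_{j\in\mathbb Z}\varrho^{|j|}z^j .$$

Consecutive coefficients of $W$ have ratio $\varrho^{\pm1}$. So, for $\varrho$ close to $1$, all coefficients of $TW$ are positive. Consider

$$M_4:=M_3-TW=S\,\frac{M_3+\eta U}{\eta+S}.$$

This function has a double zero at $1$, and its nonconstant coefficients are negative and decay geometrically. Consequently,

$$M_4=\sum_{j\ne0}h_j'(1-z^{-j})=S\sum_{j\ne0}h_j'U_j,\qquad h_j'>0,\qquad\sum_jjh_j'=0.$$

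For $\varrho$ close to $1$, (2.6) for $M_3$ gives $q[M_4/S]\ge c$ and $F_\kappa[M_4/S]\ge c$.

Finally, take $\Gamma=\sum_{0<|j|\le J}h_j'U_j$. By (2.7), $q[\Gamma]\ge c$ and $F_\kappa[\Gamma]\ge c$ for large $J$. In $S\Gamma$, the weight of $1-z^{-1}$ tends to $h_1'>0$ as $J\to\infty$, and the other weights are $h_j'$ or $0$. This gives the first part of (2.3).

By (2.4), $\operatorname{Re}(\Gamma H_0)\ge cS$ and $\operatorname{Re}(\Gamma H_\kappa)\ge c$. Since $H_K$ is affine in $K$ and $S\le4$, the second part follows. □

For $k\ge1$, define

$$\delta_k=\|\nabla d^{k+1}\|^2+\|Bd^k\|^2,\qquad \ell_k=f(x^k)-f^*+\langle\bar y^k,e^k\rangle,\qquad G_k=\ell_k+2\langle d^k,a^k\rangle .$$

The next lemma needs no step-size restriction.

**Lemma 2.4** *For $k\ge1$,*

$$R_{k+1}+\delta_k\le CR_k,\qquad R_{k+1}\le R_k+C\delta_k,\tag{2.8}$$

$$\ell_k\le-\langle d^k,a^k\rangle,\tag{2.9}$$

$$\ell_{k+1}-\ell_k\ge\|e^{k+1}\|^2+p_{k+1}-\|d^{k+1}\|^2-C\sqrt{\delta_kR_{k+1}},\tag{2.10}$$

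$$G_{k+1}-G_k\ge\tfrac14R_{k+1}-C\delta_k-2\sqrt{\delta_k}\,\|a^k\|.\tag{2.11}$$

*Proof* From (2.1) we have $u^{k+1}=u^k+e^k$, $\nabla e^k=Bd^k$ and $\bar y^k=u^k+\alpha e^{k-1}+(k+\alpha)v$. Hence

$$\nabla\bar y^{k+1}=e^k+\alpha Bd^k+v,\qquad \nabla g^{k+1}=-\nabla d^{k+1}-B^{\mathrm T}\nabla\bar y^{k+1}.\tag{2.12}$$

The monotonicity inequality $\langle\nabla g^{k+1},d^{k+1}\rangle\ge0$ reads

$$\|d^{k+1}\|^2+p_{k+1}\le p_k+\langle d^k-B^{\mathrm T}(e^k+\alpha Bd^k),d^{k+1}\rangle .$$

Young's inequality gives the first part of (2.8). Completing squares instead gives

$$R_{k+1}-R_k\le\|Bd^{k+1}\|^2-2\alpha\langle Bd^k,Bd^{k+1}\rangle-\|\nabla d^{k+1}\|^2\le C\delta_k.$$

Inequality (2.9) is $f^*\ge f(x^k)-\langle g^k,a^k\rangle$. Next, $f(x^{k+1})-f(x^k)\ge\langle g^k,d^{k+1}\rangle$ implies

$$\ell_{k+1}-\ell_k\ge-\langle d^k,d^{k+1}\rangle+\langle\nabla\bar y^{k+1},e^{k+1}\rangle .$$

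Substituting $d^k=d^{k+1}-\nabla d^{k+1}$ and $\nabla\bar y^{k+1}=e^{k+1}+v+(\alpha-1)Bd^k-B\nabla d^{k+1}$ yields (2.10).

Finally, add to (2.10) twice the identity

$$\langle d^{k+1},a^{k+1}\rangle-\langle d^k,a^k\rangle=\|d^{k+1}\|^2+\langle\nabla d^{k+1},a^k\rangle .$$

Young's inequality then gives (2.11). □

**Lemma 2.5** *If $\kappa<\kappa^*(\alpha)$, then*

$$R_N+\sum_{k=l}^N\delta_k\le CR_l\qquad(1\le l\le N).\tag{2.13}$$

*Proof* Take $\Gamma=\sum_i\gamma_iz^{-i}$ and $h_j$ from Lemma 2.3. Choose $J\ge1$ with $h_j=0$ for $|j|>J$, so that $\gamma_i=0$ for $|i|\ge J$. For $k>J$, set

$$s^k=\sum_i\gamma_id^{k+i},\qquad \beta_k=\sum_i\gamma_i\big[f(x^{k+i})-f(x^{k+i-1})-\langle g^{k-1},d^{k+i}\rangle\big].$$

By (2.3), $\sum_jh_j(z^j-1)=(z-2+z^{-1})\sum_i\gamma_iz^i$. Convexity therefore gives

$$0\le\sum_jh_j\big[f(x^{k+j})-f(x^k)-\langle g^k,x^{k+j}-x^k\rangle\big]=\beta_{k+1}-\beta_k+\langle\nabla g^k,s^k\rangle.\tag{2.14}$$

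The difference $f(x^i)-f(x^{i-1})$ lies between $\langle g^{i-1},d^i\rangle$ and $\langle g^i,d^i\rangle$. So $|\beta_k|$ is bounded by a fixed combination of the terms $|\langle\nabla g^{i'},d^i\rangle|$ with $k-J<i,i'<k+J$. By (2.12), (2.8) and $\langle v,Bd^i\rangle=p_i-p_{i-1}$, we get $|\beta_k|\le CR_{k-J}$.

Put $L=2J+2$ and sum (2.14) over $I=\{l+L,\dots,N+L\}$. The terms containing $\beta$ or $v$ telescope, and we obtain

$$\sum_{k\in I}\Big[\langle\nabla d^k,s^k\rangle+\Big\langle e^{k-1}+\alpha\nabla e^{k-1},\sum_i\gamma_i\nabla e^{k+i}\Big\rangle\Big]\le C(R_l+R_N).$$

Now replace $d^k$ and $e^k$ by zero outside $I$, and sum over all integers. This changes a bounded number of terms. By (2.8) and the choice of $L$, the change is at most $C(R_l+R_N)$.

Let $\hat d=\sum_{k\in I}d^kz^{-k}$ and $\hat e=\sum_{k\in I}e^kz^{-k}$. Parseval's identity, with normalized measure on the circle, gives

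$$\int\Big(\operatorname{Re}[(1-z^{-1})\Gamma]\,\|\hat d\|^2+P\,\|(1-z^{-1})\hat e\|^2\Big)\le C(R_l+R_N),$$

where

$$P=\operatorname{Re}\Big[\Gamma\Big(\frac1{z-1}+\frac\alpha z\Big)\Big]=-\tfrac12q[\Gamma]+\alpha\operatorname{Re}\frac{\Gamma}{z}$$

is a fixed trigonometric polynomial. Moreover,

$$(1-z^{-1})\hat e=B\hat d+e^{l+L-1}z^{-l-L}-e^{N+L}z^{-N-L-1}.$$

Since $P$ has fixed degree, replacing $(1-z^{-1})\hat e$ by $B\hat d$ again costs at most $C(R_l+R_N)$.

Diagonalize $B^{\mathrm T}B$. For an eigenvalue $K$, the coefficient in the integrand is now $\operatorname{Re}(\Gamma H_K)$. By (2.3), the integral is at least $c\int(S\|\hat d\|^2+\|B\hat d\|^2)$. Bounding the first $L$ values of $\delta_k$ by (2.8), we conclude that

$$\sum_{k=l}^N\delta_k\le C(R_l+R_N).\tag{2.15}$$

Suppose first that $\mathcal X$ is bounded. Then $R_k$ is bounded, so $\sum_k\delta_k<\infty$. By (2.9), $G_k\le\langle d^k,a^k\rangle$ is bounded above. Hence (2.11) forces $\liminf R_k=0$. Letting $N\to\infty$ along a subsequence in (2.15) gives $\sum_{k\ge l}\delta_k\le CR_l$. The second part of (2.8) now yields (2.13).

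For unbounded $\mathcal X$, fix $N$ and intersect $\mathcal X$ with a closed ball containing $x^*,x^1,\dots,x^{N+1}$. These iterates and $v$ are unchanged, and $x^*$ remains optimal. Since $C$ depends only on $\alpha$ and $\kappa$, the bounded case gives (2.13). □

**Lemma 2.6** *Let $\kappa<\kappa^*(\alpha)$ and $\varepsilon=\varepsilon(\mu)<\infty$. Put*

$$E_k=\|a^k\|^2+\|u^{k+1}-\mu\|^2,\qquad \Lambda_N=R_1+E_0+N\varepsilon .$$

*Then, for $N\ge1$,*

$$E_N+\sum_{k=1}^N\big(R_k+\psi_\mu(x^k)+\varepsilon\big)\le C\Lambda_N,\tag{2.16}$$

$$N^2R_N\le C\Big(\Lambda_N+\sum_{k=1}^N\|a^k\|^2\Big),\tag{2.17}$$

$$|f(x^N)-f^*|\le\varepsilon+C\sqrt{R_N}\,\big(\sqrt{\Lambda_N}+\|\mu\|\big).\tag{2.18}$$

*Proof* Expanding $\bar y^k$ gives

$$\begin{aligned}\ell_k={}&\psi_\mu(x^k)+(k+\alpha)p_k+\tfrac12\big(\|u^{k+1}-\mu\|^2-\|u^k-\mu\|^2\big)\\&+(\alpha-\tfrac12)\|e^k\|^2-\alpha\langle Bd^k,e^k\rangle.\end{aligned}\tag{2.19}$$

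Combining this with (2.9) and $2\langle d^k,a^k\rangle=\|a^k\|^2-\|a^{k-1}\|^2+\|d^k\|^2$, we get

$$\tfrac12(E_k-E_{k-1})+\psi_\mu(x^k)+(k+\alpha)p_k+\tfrac12\|d^k\|^2+(\alpha-\tfrac12)\|e^k\|^2\le\alpha\langle Bd^k,e^k\rangle.\tag{2.20}$$

As in [6, 8], we add a subgradient inequality between consecutive iterates. Sum (2.20) over $k\le N$, and add $\sigma$ times (2.10) summed over $k<N$. The resulting coefficients $\frac12-\sigma$ of $\|d^k\|^2$ and $\alpha+\sigma-\frac12$ of $\|e^k\|^2$ are positive. The term $k=1$ costs at most $CR_1$. Young's inequality and $\sum\delta_k\le CR_1$ absorb the mixed terms. Thus

$$\tfrac12E_N+\sum_{k=1}^N\big(\psi_\mu(x^k)+cR_k\big)\le\tfrac12E_0+\sigma(\ell_N-\ell_1)+CR_1 .$$

By (2.9) and (2.13), $\sigma\ell_N\le\frac14E_N+CR_1$. By (2.19), $-\ell_1\le\varepsilon+\frac12E_0+CR_1$. Since $\psi_\mu+\varepsilon\ge0$, (2.16) follows.

To prove (2.17), let $T_N=\sum_{k=1}^NkR_k$. Summing (2.13) over $l$, first with weight $l$ and then with weight $1$, gives

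$$N^2R_N+\sum_{k=1}^Nk^2\delta_k\le CT_N,\qquad \sum_{k=1}^Nk\delta_k\le C\Lambda_N.\tag{2.21}$$

From (2.19) and (2.16),

$$\sum_{k=1}^NG_k\ge-N\varepsilon-E_0-C\sum_{k=1}^NR_k\ge-C\Lambda_N .$$

Multiply (2.11) by $k$ and sum over $k<N$. The left side becomes $NG_N-\sum_{k\le N}G_k$, and $G_N\le\sqrt{R_N}\|a^N\|$. Hence, by (2.21) and the Cauchy–Schwarz inequality,

$$\begin{aligned}T_N&\le C\Big(\Lambda_N+N\sqrt{R_N}\|a^N\|+\sum_{k<N}k\sqrt{\delta_k}\|a^k\|\Big)\\&\le C\Lambda_N+C\sqrt{T_N}\Big(\sum_{k=1}^N\|a^k\|^2\Big)^{1/2}.\end{aligned}$$

Absorbing $\sqrt{T_N}$ and using (2.21) proves (2.17).

Finally, the definition of $\varepsilon$, inequality (2.9) and $p_N\ge0$ give

$$-\varepsilon-\|\mu\|\|e^N\|\le f(x^N)-f^*\le-\langle d^N,a^N\rangle-\langle u^N+\alpha e^{N-1},e^N\rangle .$$

Here $\|u^N+\alpha e^{N-1}\|\le\sqrt{E_N}+\|\mu\|+C\sqrt{R_N}$, so (2.16) yields (2.18). □

**Lemma 2.7** *Let $\kappa<\kappa^*(\alpha)$ and let $\mathcal X^*$ be bounded. Then $\inf_\mu\varepsilon(\mu)=0$, the sequence $\{x^k\}$ is bounded, and $R_k\le C'/k$.*

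*Proof* Since $\mathcal X^*$ is nonempty and bounded, $f$ has no nonzero direction of recession in $\ker B$. By [20, Theorem 9.2], the value function $\varphi(w)=\inf\{f(x)\mid B(x-x^*)=w\}$ is then closed, proper and convex. It equals its biconjugate at $0$, which means that $\inf_\mu\varepsilon(\mu)=0$.

The closed convex function $\max\{f(x)-f^*,\|B(x-x^*)\|\}$ has the bounded level set $\mathcal X^*$, so it grows at least linearly. As $e^k$ is bounded by (2.13),

$$\|a^k\|\le C'\big(1+\max\{f(x^k)-f^*,0\}\big).\tag{2.22}$$

Fix $\mu$ with $\varepsilon(\mu)<\infty$, so that $\Lambda_N\le C'N$. By (2.22) and (2.16), $\sum_{k\le N}\|a^k\|\le C'N$.

Let $Q_N=\max_{1\le k\le N}\|a^k\|$. Then (2.17) gives $NR_N\le C'(1+Q_N)$. By (2.18) and (2.22), it follows that $\|a^N\|\le C'\sqrt{1+Q_N}$. Since $Q_N$ is nondecreasing, $Q_N\le C'\sqrt{1+Q_N}$. Hence $Q_N$ and $NR_N$ are bounded. □

**Theorem 2.8** *Let $\alpha>0$, $\kappa<\kappa^*(\alpha)$ and $\mathcal X^*\ne\emptyset$. Suppose that $\mathcal X^*$ is bounded or that a multiplier exists. Then, from every starting point, the gCPPA satisfies*

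$$Ax^k\to\bar b,\qquad \theta(x^k)\to\theta^*,\qquad \operatorname{dist}(x^k,\mathcal X^*)\to0.\tag{2.23}$$

*If a multiplier exists, then $\{x^k\}$ converges. If, in addition, (1.1) is feasible, then $\{(x^k,\lambda^k)\}$ converges to a saddle point of its Lagrangian.*

*Proof* Let $\mathcal X^*$ be bounded. By Lemma 2.7 and (2.18), for every $\mu$ with $\varepsilon(\mu)<\infty$,

$$|f(x^k)-f^*|\le\varepsilon(\mu)+C'\Big(\sqrt{\varepsilon(\mu)}+\frac{1+\|\mu\|}{\sqrt k}\Big),\tag{2.24}$$

where $C'$ does not depend on $k$ or $\mu$. As $\inf_\mu\varepsilon(\mu)=0$, we get $f(x^k)\to f^*$.

If instead $\mu$ is a multiplier, then (2.16) shows that $E_k$ is bounded and $\sum_kR_k<\infty$. Again $f(x^k)\to f^*$, by (2.18).

In both cases $\{x^k\}$ is bounded and $e^k\to0$. By lower semicontinuity, all cluster points of $\{x^k\}$ lie in $\mathcal X^*$. This proves (2.23).

For a multiplier $\mu$, (2.20) gives $E_k\le E_{k-1}+CR_k$. So $E_k$ converges for every choice of $x^*\in\mathcal X^*$. The sequence $u^k$ does not depend on this choice. Hence $\|x^k-x'\|^2-\|x^k-x''\|^2$ converges for any two cluster points $x',x''$. Evaluating the limit along the two subsequences gives $x'=x''$. Thus $x^k\to x^\infty\in\mathcal X^*$.

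If (1.1) is also feasible, then $v=0$ and $y^k=u^k$ is bounded. Let $y^\infty$ be a cluster point. Passing to the limit in (2.1) gives $-B^{\mathrm T}y^\infty\in\partial f(x^\infty)$, so $y^\infty$ is a multiplier. For $(x^*,\mu)=(x^\infty,y^\infty)$, the convergent sequence $E_k$ has a subsequence tending to zero. Therefore $y^k\to y^\infty$. □

**Theorem 2.9** *Let $\alpha>0$, $\kappa<\kappa^*(\alpha)$ and $\mathcal X^*\ne\emptyset$.*

(i) *If $\mathcal X$ is compact with diameter $D$ and $x^0\in\mathcal X$, then for every $b\in\mathbb R^m$ and $k\ge1$,*

$$R_k\le C\left(\frac{D^2+(\theta^*-\min_{\mathcal X}\theta)/r}{k}+\frac{t\|\lambda^0\|^2}{r\,k^2}\right).\tag{2.25}$$

(ii) *If $\mathcal X^*$ is bounded, then the objective values satisfy (2.24), and*

$$\limsup_{k\to\infty}kR_k\le C(\operatorname{diam}\mathcal X^*)^2 .$$

(iii) *If $\mu$ is a multiplier, then $R_k\le C(R_1+E_0)/k$ and $R_k=o(1/k)$.*

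*Proof* (i) Take $\mu=0$. Then $\varepsilon(0)=(\theta^*-\min_{\mathcal X}\theta)/r$ and $E_0\le C(D^2+\|y^0\|^2)$. Inequality (2.20) at $k=1$ bounds $p_1$, and hence $R_1$, by $C(D^2+E_0+\varepsilon(0))$. Substitution into (2.17) gives (2.25).

(ii) Estimate (2.24) was proved above. By (2.23), $\limsup\|a^k\|\le\operatorname{diam}\mathcal X^*$. So (2.17) gives

$$\limsup kR_k\le C\big(\varepsilon(\mu)+(\operatorname{diam}\mathcal X^*)^2\big),$$

and we take the infimum over $\mu$.

(iii) By (2.13), $kR_k\le C\sum_{k/2\le l\le k}R_l$. By (2.16), $\sum_lR_l\le C(R_1+E_0)$. Both assertions follow. □

In (2.25), the quantity $\theta^*-\min_{\mathcal X}\theta$ is at most the oscillation of $\theta$ on $\mathcal X$. When this oscillation is finite, the bound is uniform in $b$, including right-hand sides on or outside the boundary of $A\mathcal X$.

**Theorem 2.10** *Let $\alpha,r,t>0$ and $\kappa>\kappa^*(\alpha)$. There is an instance of (1.1) with normalized step size $\kappa$, $\theta=0$, $b=0$ and a polytope $\mathcal X$ containing $0$ in its relative interior, on which the gCPPA has a periodic orbit with $\|Ax^k\|$ equal to a positive constant.*

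*Proof* Take $N$ and $\pi$ solving (2.2). For each pair $(z,K)$ with $\pi_{z,K}>0$, introduce one coordinate in $\mathbb C\cong\mathbb R^2$. On it, let $B$ act as multiplication by $\sqrt K$, and put

$$x^k_{z,K}=\sqrt{\pi_{z,K}}\;z^k,\qquad y^k_{z,K}=\sqrt{K\pi_{z,K}}\;\frac{z^k}{z-1}.$$

Let $\mathcal X$ be the convex hull of $x^0,\dots,x^{N-1}$. Their centroid is $0$, so $0$ lies in the relative interior of $\mathcal X$.

We have $y^{k+1}=y^k+Bx^k$, and the vector $g^k$ in (2.1) has coordinates $-H_K(z)x^k_{z,K}$. Therefore $\langle g^k,x^{k+j}-x^k\rangle$ is the left side of (2.2), which is negative for $0<j<N$. So $g^k$ is normal to $\mathcal X$ at $x^k$, and (2.1) holds.

Summing (2.2) over $j$ gives $\sum\pi_{z,K}\operatorname{Re}H_K(z)<0$, whereas $\operatorname{Re}H_0=S/2>0$. Thus some coordinate has $K=\kappa$. It follows that $\|B\|^2=\kappa$ and that $\|Bx^k\|$ is a positive constant. Finally, set $A=\sqrt{rt/\alpha}\,B$. □

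This instance has the saddle point $(0,0)$. Hence no convergence theorem covering all problems (1.1) with a saddle point can hold above $\kappa^*(\alpha)$.

### 2.2 Extension to Separable Convex Minimization Problems

Consider

$$\min\Big\{\sum_{i=1}^p\theta_i(x_i)\ \Big|\ \sum_{i=1}^pA_ix_i=b,\ x_i\in\mathcal X_i\Big\},$$

where each $\theta_i$ and $\mathcal X_i$ is as in (1.1), and not all $A_i$ vanish. The extended method (eCPPA), given in [4] for $p=2$, updates $\lambda$ as in (1.2). It then updates all blocks in parallel, using a proximal parameter $r_i>0$ for block $i$.

**Theorem 2.11** *Let $\alpha>0$ and*

$$\kappa=\frac\alpha t\,\rho\Big(\sum_{i=1}^p\frac{A_iA_i^{\mathrm T}}{r_i}\Big).$$

*If $\kappa<\kappa^*(\alpha)$, then Theorems 2.8 and 2.9 hold for the eCPPA under their respective assumptions, with $r=1$ and the norm $\|x\|^2=\sum_ir_i\|x_i\|^2$. If $\kappa>\kappa^*(\alpha)$, the eCPPA has a nonconstant periodic orbit on some instance with this value of $\kappa$.*

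*Proof* In the variables $\sqrt{r_i}\,x_i$, the eCPPA is (1.2) with $r=1$ and $A=(A_1/\sqrt{r_1},\dots,A_p/\sqrt{r_p})$. This proves the first assertion. For the second, use Theorem 2.10 in the first block, and take $A_i=0$ and $\mathcal X_i=\{0\}$ in the others. □

The conditions of [4, Theorem 2.10] imply $1/2<\alpha<1$ and $\kappa\le1/\alpha<4/(1+2\alpha)$. By the next example, they lie strictly inside our region.

## 3 Examples

**Example 3.1** We illustrate Definition 2.2 by bounding the threshold from both sides.

For upper bounds, put all weight on one pair $(z,\kappa)$. With $N=2$, system (2.2) reads $4-\kappa(1+2\alpha)<0$; this is the obstruction of [6]. With $N=3$ and $z=e^{2\pi\mathrm i/3}$, it reads $(3-\kappa)/2<0$ and $3-\kappa-3\alpha\kappa/2<0$. Hence

$$\kappa^*(\alpha)\le\min\Big\{3,\frac4{1+2\alpha}\Big\}.\tag{3.1}$$

For lower bounds, let $M\in\mathcal M$ be a Laurent polynomial with $h_1>0$, $q[M]\ge0$ and $F_\kappa[M]\ge0$. On $Z_N$ we have $1=\frac1N\sum_{j=1}^{N-1}(1-z^{-j})$. So $M$ restricts to a nontrivial nonnegative combination of the functions $1-z^{-j}$, $0<j<N$. By (2.4), system (2.2) is then unsolvable for every $N$, and $\kappa^*(\alpha)\ge\kappa$.

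The following three choices are checked using (2.5) and $0\le S\le4$.

(a) For $\alpha>0$, take $M=1+\frac12(1-z^{-1})$ and $\kappa=16\alpha/(1-2\alpha+17\alpha^2)$. Then

$$q[M]=\frac S2,\qquad F_\kappa[M]=\frac{(8\alpha-(1-\alpha)S)^2}{32\alpha}.$$

(b) For $\alpha\ge1/6$, take $M=2(1-z^{-1})+(1-z^2)$ and $\kappa=4/(1+2\alpha)$. Then

$$q[M]=S,\qquad F_\kappa[M]=(6\alpha-1)\,S\,(1-S/4).$$

(c) For $1/8\le\alpha\le1/6$, take $\kappa=3$ and

$$M=(1+6\alpha)(1-z^{-1})+(12\alpha-1)(1-z^2)+(1-6\alpha)(1-z^3).$$

Then

$$q[M]=S\,[24\alpha-3+(1-6\alpha)S],\qquad F_3[M]=\tfrac13(1-6\alpha)\,S\,(3-S)^2 .$$

Thus (3.1) is an equality for $\alpha\ge1/8$, and $\kappa^*(\alpha)>0$ for all $\alpha>0$. Bound (a) already exceeds the second bound in (1.3): after cross-multiplication, the difference is $4\alpha(1-\alpha)^2(2+\alpha)$.

The experiment with $\alpha\approx0.17$ in [4], whose convergence was left open, has $\kappa\approx5.5$, while $\kappa^*(\alpha)\approx2.97$. That value of $\alpha$ is therefore admissible, but the step size used with it is too large for a general guarantee.

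For every $\kappa<\kappa^*(\alpha)$, Step 3 of Lemma 2.3 provides a polynomial certificate with strict inequalities. A small perturbation makes its coefficients rational and $h_1$ positive. For every $\kappa>\kappa^*(\alpha)$, one of the systems (2.2) is solvable. So, for rational $\alpha$, enumerating the two kinds of certificate encloses $\kappa^*(\alpha)$ within any given tolerance in finitely many steps.

**Example 3.2** Without a multiplier, (2.23) cannot be strengthened to convergence of $\{x^k\}$. Fix $\alpha>0$ and $0<\kappa<\kappa^*(\alpha)$. In the form (2.1), take

$$x=(\xi,\zeta)\in\mathcal X=[0,1]\times[-1,1],\qquad Bx=\sqrt\kappa\,\xi,\qquad \hat b=0,$$

and define, on $\mathcal X$,

$$f(\xi,\zeta)=\sup_{\eta\ge1}\Big\{-\frac1\eta-\zeta\chi(\eta)-\eta\xi\Big\},\qquad \chi(\eta)=\frac{\sin\log\eta}{10\,\eta}.$$

This function is finite, convex and lower semicontinuous. Since $f(0,\zeta)=0$, we have $\mathcal X^*=\{0\}\times[-1,1]$. Moreover, $f(\xi,\zeta)\le-2\sqrt{0.9\,\xi}$. So there is no multiplier, and $f$ has no subgradient where $\xi=0$. Hence $\xi^k>0$ for $k\ge1$, while $\xi^k\to0$ and $d^k\to0$ by Lemma 2.7.

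For $|\zeta|<2$, the function $\eta\mapsto-1/\eta-\zeta\chi(\eta)$ has a negative second derivative, and its first derivative lies between $0.7/\eta^2$ and $1.3/\eta^2$. For large $k$, the supremum at $x^k$ is therefore attained at a unique $\eta_k>1$, with $\eta_k\to\infty$. Its gradient at $x^k$ is $(-\eta_k,-\chi(\eta_k))$. With $\Pi$ denoting projection onto $[-1,1]$, (2.1) gives

$$\eta_k=\sqrt\kappa\,\bar y^k+\nabla\xi^k,\qquad \zeta^k=\Pi\big(\zeta^{k-1}+\chi(\eta_k)\big).$$

By (2.12), $\eta_{k+1}-\eta_k\to0$.

Let $L_j=e^{j\pi+\pi/6}$. On $[L_j,2L_j]$ we have $(-1)^j\chi\ge1/(40L_j)$. The sequence $\eta_k$ crosses this interval in a run of $n_j$ consecutive indices, with $n_j/L_j\to\infty$. For large $j$, such a run ends with $\zeta^k=(-1)^j$. Thus both $(0,1)$ and $(0,-1)$ are cluster points of $\{x^k\}$.

In particular, the convergence statement of [4, Theorem 2.5] needs the existence of a multiplier as an additional hypothesis.

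## 4 Conclusions

For every $\alpha>0$, the systems (2.2) determine the step size at which the gCPPA and the eCPPA pass from universal convergence to possible cycling. Below this threshold, a nonempty bounded set of optimal points of least violation is enough for the last iterates to approach optimality, with a squared residual of order $1/k$. Neither feasibility nor a multiplier is needed for this conclusion.

We have not treated $\kappa=\kappa^*(\alpha)$. For $\alpha<1/8$ our description of the threshold is exact and computable, but it is not a closed formula.
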